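\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}

\newcommand{\E}{\mathbf{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calV}{\mathcal{V}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Proof of the Characterization of the\\
Value Functions of Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lehrer, Solan, and Solan that describes
the value functions of Markov decision processes.
\end{abstract}

\section{Introduction}

The discounted value of a finite Markov decision process is a function of the
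discount factor. Lehrer, Solan, and Solan (2015) determined which functions arise
in this way: they are the maxima of finitely many real rational functions whose
poles in the closed unit disc are all simple and located at roots of unity.

The main task is to realize one such rational function by a Markov chain with
payoffs. The original proof, which is the only one we know of, does so in four
lemmas. They establish six closure properties of the realizable functions, closure
under multiplication by polynomials, a product construction for
$f(\lambda)g(c\lambda)$, and a special chain for each pair of conjugate poles.
The pieces are then assembled by induction over three classes of poles.

In this note we replace these lemmas and the induction by one explicit chain. The
Taylor coefficients of the function satisfy a linear recurrence. We apply the
linear factors of this recurrence to the sequence of coefficients, one at a time,
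until a periodic sequence remains. The sequences met along the way and the shifts
of the last one, multiplied by roots of unity, are the states of the chain. The
verification is a single identity, Eq.~(\ref{equ:key}) below, which is the same
for real and nonreal poles and for simple and multiple poles.

The reduction to Markov chains and the outline of the necessity proof follow
Lehrer, Solan, and Solan (2015), although none of their results is assumed. The
other ingredients come from realization theory. Lemma~\ref{lemma:1} is a form of
the invariant polytope principle; see Dharmadhikari (1963), Ohta, Maeda, and Kodama
(1984), and O'Cinneide (1991). The constructions closest to ours are due to
Benvenuti, Farina, and Anderson (1999), who used regular polygons to write a stable
linear filter with simple poles as a difference of two positive filters, and to
Nagy, Matolcsi, and Szilv\'asi (2007), who allowed multiple poles. Both start from
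a partial fraction expansion. We avoid this expansion, and the recombination of its
terms, by applying linear factors successively, a device that He and Zhang (2006)
used for phase-type distributions. Chains with real payoffs have also been applied
to these distributions in the recent preprint arXiv:2612.46869. Our contribution is
to combine the three ideas (polytopes, polygons, and successive factors) into a
direct proof. The only result we quote is the existence of optimal stationary
strategies.

\section{The Model and the Main Theorem}

We write $\Delta(X)$ for the set of probability distributions on a finite set $X$.

\begin{definition}
A \emph{Markov decision process} (MDP) consists of
\begin{itemize}
\item a finite state space $S$ and an initial distribution $\mu\in\Delta(S)$;
\item a finite nonempty set of actions $A(s)$ for each $s\in S$;
\item a payoff $r(s,a)\in\mathbb{R}$ and a transition
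$q(\cdot\mid s,a)\in\Delta(S)$ for each $s\in S$ and $a\in A(s)$.
\end{itemize}
\end{definition}

We number the stages from $0$. The state $s_0$ has law $\mu$. At stage $n$ the
decision maker picks $a_n\in A(s_n)$, and $s_{n+1}$ is drawn from
$q(\cdot\mid s_n,a_n)$. A \emph{strategy} $\sigma$ specifies the law of $a_n$ as a
function of the history $(s_0,a_0,\dots,s_n)$. It is \emph{pure stationary} if it
attaches one action to each state and always plays that action there. For
$\lambda\in[0,1)$, the \emph{discounted payoff} and the \emph{discounted value} are
\[
\gamma_\lambda(\mu,\sigma):=\E_{\mu,\sigma}\left[\sum_{n=0}^\infty\lambda^n r(s_n,a_n)\right],
\qquad
v_\lambda(\mu):=\sup_\sigma\gamma_\lambda(\mu,\sigma).
\]

\begin{notation}
(i) $\calV$ is the set of the \emph{value functions} $\lambda\mapsto v_\lambda(\mu)$
of all MDPs.\\
(ii) $\calF$ is the set of quotients $P/Q$ of real polynomials in which every
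complex root of $Q$ either has modulus greater than $1$, or is a root of unity and
a simple root of $Q$.\\
(iii) $Max\calF$ is the set of functions on $[0,1)$ of the form
$\max\{f_1,\dots,f_k\}$, where $k\ge1$ and $f_1,\dots,f_k\in\calF$.
\end{notation}

We begin with necessity.

\begin{proposition}\label{prop:1}
Every function in $\calV$ belongs to $Max\calF$.
\end{proposition}

\begin{proof}
Blackwell (1965) proved that in a finite MDP, for each $\lambda\in[0,1)$, some pure
stationary strategy maximizes the discounted payoff over all strategies,
simultaneously for all initial states. Hence $v_\lambda(\mu)$ is the maximum of
$\gamma_\lambda(\mu,\sigma)$ over the finitely many pure stationary $\sigma$. Fix
such a strategy, with transition matrix $\Pi$ and payoff vector $b$. Its discounted
payoff $f$ satisfies, for all complex $\lambda$ with $|\lambda|<1$,
\[
f(\lambda)=\sum_{n=0}^\infty\lambda^n\mu\Pi^n b=\mu(I-\lambda\Pi)^{-1}b,
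\qquad
|f(\lambda)|\le\frac{\|b\|_\infty}{1-|\lambda|}.
\]
The formula shows that $f$ is a real rational function whose poles are reciprocals
of eigenvalues of $\Pi$. The bound excludes poles in the open unit disc. Applied
along a radius, it also excludes multiple poles on the unit circle.

It remains to check that an eigenvalue $z$ of $\Pi$ with $|z|=1$ is a root of unity.
The argument is classical (see Dmitriev and Dynkin, 1946). Let $\Pi h=zh$ with
$\|h\|_\infty=1$, and let $s$ satisfy $|h(s)|=1$. Then $zh(s)=\sum_t\Pi_{s,t}h(t)$
expresses an extreme point of the closed unit disc as a convex combination of
points of that disc, so $zh(s)=h(t)$ for some $t$. Repeating the argument, all the
numbers $z^nh(s)$, $n\ge0$, are coordinates of $h$. Two of them coincide, so $z$ is
a root of unity. Writing $f$ in lowest terms, we conclude that $f\in\calF$.
\end{proof}

The theorem says that there are no further restrictions.

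\begin{theorem}[Lehrer, Solan, and Solan, 2015]\label{theorem:1}
$\calV=Max\calF$.
\end{theorem}

\section{Degenerate Markov Decision Processes}

Following Lehrer, Solan, and Solan, we call an MDP \emph{degenerate} when each
state has a single action, and we then write $r(s)$ and $q(\cdot\mid s)$. Such an
MDP is a Markov chain with a payoff in each state. In Section~\ref{section:proof}
we prove the following.

\begin{theorem}\label{theorem:2}
Every $f\in\calF$ is the value function of a degenerate MDP with a deterministic
initial state.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{theorem:1}, given Theorem \ref{theorem:2}]
Let $f_1,\dots,f_k\in\calF$. Realize them by degenerate MDPs with disjoint state
spaces and initial states $t_1,\dots,t_k$. To the union of these MDPs add a new
initial state with $k$ actions, where action $i$ has payoff $r(t_i)$ and transition
$q(\cdot\mid t_i)$. The new state is never revisited, so a strategy amounts to the
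law $\alpha$ of the first action, and its discounted payoff is
$\sum_i\alpha(i)f_i(\lambda)$. The value is therefore $\max_i f_i(\lambda)$. Thus
$Max\calF\subseteq\calV$, and Proposition~\ref{prop:1} is the reverse inclusion.
\end{proof}

To construct a degenerate MDP we identify each state with the stream of expected
payoffs that it should produce. It is convenient to allow complex sequences
$y=(y(0),y(1),\dots)$ and to pay their real parts. Let $T$ be the shift operator,
$(Ty)(n):=y(n+1)$, and let $\conv$ denote the convex hull.

\begin{lemma}\label{lemma:1}
Let $S$ be a finite set of complex sequences such that $Ty\in\conv S$ for every
$y\in S$. There is a degenerate MDP with state space $S$ whose value from each
initial state $y$ is $\sum_{n\ge0}\lambda^n\re y(n)$.
\end{lemma}

\begin{proof}
Set $r(y):=\re y(0)$, and choose $q(\cdot\mid y)\in\Delta(S)$ such that
$Ty=\sum_{y'\in S}q(y'\mid y)\,y'$. We claim that from each initial state $y$ the
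expected payoff at stage $n$ is $\re y(n)$. For $n=0$ this is the definition of
$r$. If it holds for $n$, then, conditioning on the first transition, the expected
payoff at stage $n+1$ is $\sum_{y'}q(y'\mid y)\re y'(n)=\re\,(Ty)(n)=\re y(n+1)$.
\end{proof}

\section{The Proof of Theorem \ref{theorem:2}}\label{section:proof}

Let $f=P/Q\in\calF$. As $f$ has no poles in the open unit disc, we have
$f(\lambda)=\sum_{n\ge0}x(n)\lambda^n$ there, for a real sequence $x$. It suffices
to find a set $S$ as in Lemma~\ref{lemma:1} that contains $x$.

\medskip
\noindent\textbf{The recurrence.}
Let $z_1,\dots,z_d$ be the reciprocals of the roots of $Q$ of modulus greater than
$1$, listed with multiplicity, so that $|z_j|<1$. The other roots of $Q$ are simple,
and all of them are roots of $1-\lambda^m$ for a suitable $m\ge1$. Hence
\[
(1-\lambda^m)(1-z_1\lambda)\cdots(1-z_d\lambda)\,f(\lambda)
\]
is a polynomial. Appending zeros to the list $z_1,\dots,z_d$ does not change this
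polynomial, so we may assume that its degree is less than $m+d$. Its coefficient of
$\lambda^{n+m+d}$ then vanishes for every $n\ge0$, which says that%
\footnote{If $(1-\lambda^m)\prod_j(1-z_j\lambda)=\sum_{i=0}^{m+d}c_i\lambda^i$, then
this coefficient is $\sum_i c_i\,x(n+m+d-i)$, and the operator in
(\ref{equ:recurrence}) is $\sum_i c_iT^{m+d-i}$.}
\begin{equation}\label{equ:recurrence}
(T^m-I)(T-z_dI)\cdots(T-z_1I)\,x=0.
\end{equation}

\medskip
\noindent\textbf{The polygon.}
Choose $N\ge3$ such that $|z_j|<\cos(\pi/N)$ for all $j$, and let $U$ be the group
of $N$th roots of unity. The regular polygon $\conv U$ contains the disc of radius
$\cos(\pi/N)$ about $0$, so for a small enough $\varepsilon\in(0,1)$ it contains
every $z_j/(1-\varepsilon)$. That is, there are $p_1,\dots,p_d\in\Delta(U)$ with
\begin{equation}\label{equ:polygon}
z_j=(1-\varepsilon)\sum_{w\in U}p_j(w)\,w.
\end{equation}

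\medskip
\noindent\textbf{The states.}
Define sequences $x_0:=x$ and $x_j:=\varepsilon^{-1}(T-z_jI)\,x_{j-1}$ for
$1\le j\le d$, and put
\[
S:=\{u\,x_j\colon u\in U,\ 0\le j<d\}\ \cup\ \{u\,T^kx_d\colon u\in U,\ 0\le k<m\}.
\]
This set is finite and contains $x$. By (\ref{equ:recurrence}) we have $T^mx_d=x_d$,
so $T$ maps the second part of $S$ into itself. An element of the first part has
the form $u\,x_{j-1}$ with $1\le j\le d$. Since
$Tx_{j-1}=z_jx_{j-1}+\varepsilon x_j$, Eq.~(\ref{equ:polygon}) gives
\begin{equation}\label{equ:key}
T(u\,x_{j-1})=(1-\varepsilon)\sum_{w\in U}p_j(w)\,(wu\,x_{j-1})+\varepsilon\,(u\,x_j).
\end{equation}
Because $wu\in U$, this is a convex combination of elements of $S$.
Lemma~\ref{lemma:1} applies, and the value from the initial state $x$ is $f$.
\ \rule{0.5em}{0.5em}

\section{Final Remark}

The chain can be read off from (\ref{equ:key}), and it has at most $N(d+m)$ states.
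It passes through $d$ levels. On each level it performs a random walk on $U$, and
it moves to the next level with probability $\varepsilon$ per stage. After the last
level it follows a deterministic cycle.

For example, let $f(\lambda)=\frac{1}{(1-\lambda)(1+\lambda/2)^2}$, so that $m=1$,
$d=2$, and $z_1=z_2=-\frac12$. Here (\ref{equ:polygon}) already holds with
$U=\{1,-1\}$, $\varepsilon=\frac12$, and $p_j(-1)=1$. We obtain
\[
x_0=(1,0,\tfrac34,\tfrac14,\dots),\qquad
x_1=(1,\tfrac32,\tfrac54,\tfrac{11}{8},\dots),\qquad
x_2=(4,4,4,4,\dots).
\]
The six states $\pm x_0,\pm x_1,\pm x_2$ have payoffs $\pm1,\pm1,\pm4$. For $j=1,2$
the chain moves from $\pm x_{j-1}$ to $\mp x_{j-1}$ or to $\pm x_j$ with equal
probabilities, and the states $\pm x_2$ are absorbing. Its value from $x_0$ is $f$.

\end{document}
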